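# Linear discriminant rules under arbitrary factor dependence: A necessary and sufficient condition for reaching the Bayes error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Bayes error of a two-group Gaussian problem can be approached from $n$ observations on $p\ge n$ variables. The covariance is assumed to follow, up to a bounded relative error, a model with a fixed number of factors. Loadings and specific variances are unknown and unrestricted.

Let the standardized Bayes coefficients range over any set closed under permutations, sign changes and shrinkage. When $\ln p=o(n)$, uniform convergence to the Bayes error is possible if and only if the part of this set in the unit ball becomes small in one explicit norm. That norm behaves as a sorted $\ell_1$ norm on the $\sqrt{np}$ largest coefficients, and as $(p/n)^{1/4}$ times the Euclidean norm on the others. A single polynomial-time rule succeeds whenever any rule does.

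A second rule attains the min-max regret of all these sets simultaneously, up to a constant factor and an additive term of order $(\ln p)/n$.

**Key words:** Discriminant Analysis, High Dimensionality, Weak Factors, Min-Max Regret.

**AMS subject classification:** 62H30, 62H25, 62C20

## 1 Introduction

Bickel and Levina [4] showed that, with many more variables than observations, Fisher's rule can be useless while the rule that ignores correlations retains much of the available separation. Duarte Silva [13] proposed to recover the main correlations by fitting a factor model. His asymptotic error bound equals the Bayes error when the model is exact. It assumes bounded covariance eigenvalues, mean differences in a compact set, and a summability condition on the derivatives of the fitted loadings.

Bounded eigenvalues exclude factors with sizeable loadings on all variables, such as those simulated in [13]. Those simulations also showed that variable selection can harm a factor rule. Indeed, a variable with equal group means still helps to measure the factors, so the Bayes coefficients may be dense even when the mean difference is sparse. This raises the question of which coefficient patterns can be learned under factor dependence.

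Later work has treated particular patterns. For sparse coefficients, Cai and Zhang [8] found optimal rates under bounded eigenvalues, and Chen and Tang [9] studied spiked covariances. In sparse regression, Kelner, Koehler, Meka and Rohatgi [19] allow arbitrary loadings, with a sample size quadratic in the sparsity. For mean differences in the span of the loadings, Bing and Wegkamp [5] obtained nearly optimal rates when the factors have comparable strengths of order at least $p/n$. Sparse and dense terms are combined in [10], and under pervasive factors in [14]. Supervised or scaled principal components [3, 15, 16, 17] can exploit weaker factors, for instance those that are strong on some subset of the variables.

Here we give a condition that is both necessary and sufficient, for every symmetric class of coefficients and with no assumption on the loadings. We also find the min-max rate of every such class.

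Section 2 defines the model and two rules. Section 3 states the results, and Section 4 applies them to particular classes. Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Two Factor Model Discriminant Rules

Let $Y$ be uniform on $\{0,1\}$, and let $X$ given $Y$ be $N_p(\mu_{(Y)},\Sigma)$. Write $\theta=(\mu_{(0)},\mu_{(1)},\Sigma)$, $\Delta=\mu_{(1)}-\mu_{(0)}$ and $y=2Y-1$. A rule $\delta$ is trained on $n$ independent copies of $(X,Y)$, and $W(\delta,\theta)$ is its expected error on a new copy. The separation achieved by a direction $w$ is

$$s(w)=\Delta^Tw/\sqrt{w^T\Sigma w}.$$

The Bayes error is $W_B(\theta)=1-\Phi(s(\Sigma^{-1}\Delta)/2)$.

We assume that, for some $\beta\in\mathbb R^{p\times q}$ and some positive diagonal $\Omega$,

$$\beta\beta^T+\Omega^2\ \preceq\ \Sigma\ \preceq\ K(\beta\beta^T+\Omega^2).\tag{1}$$

The exact factor model has $K=1$. After rescaling the approximating model, the covariances of [13] satisfy (1) with the constant called $K_{0F_q}$ there.

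Throughout, $p\ge n\ge2$ and

$$\gamma=p/n,\qquad m=\sqrt{np},\qquad d=2q+3,\qquad \ell(k)=\frac{k\ln(ep/k)}n,\quad \ell(0)=0.$$

For a vector $v$, $|v|$ is its Euclidean norm, $|v|_a$ its $\ell_a$ norm, and $v_{(1)}\ge v_{(2)}\ge\cdots$ its ordered absolute entries. Setting the $k$ largest of these to zero gives $v^{>k}$. Setting the entries outside an index set $I$ to zero gives $v_I$.

Both rules cut the sample into $4d+6$ batches of equal size, discarding any remainder. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm on the batch in use. The rules are built from three operations. These are carried out, on the same batches, for each set $S$ of at most $q+1$ variables.

*Standardization.* On the first batch, regress each $X_j$, $j\notin S$, on $\mathcal V_S=\operatorname{span}(1,X_S)$. Let $Z_j$ be the residual, viewed as an affine function of $X$, divided by its empirical norm $\hat\sigma_j$. Put $Z_j=0$ for $j\in S$, and write $Z(u)=\sum_ju_jZ_j$.

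*Weighted components.* Given positive weights $\psi$, take the $d$ leading right singular vectors $a_1,\dots,a_d$ of the uncentered data matrix of $(\psi_jZ_j)_j$. Let $U(\psi)$ be the span of the vectors $\operatorname{diag}(\psi)a_l$. The second batch is used with unit weights, and gives

$$\mathcal V_0=\mathcal V_S+Z(U(\mathbf 1)).$$

*Ranking.* On a later batch, let $Q$ be the empirical projection onto the orthogonal complement of $\mathcal V_0$. Given a space $\mathcal A$ of vectors indexed by that batch, give variable $j$ the score $\mathrm{sc}_j=\|P_{\mathcal A}QZ_j\|_n$, where $P_{\mathcal A}$ is the projection onto $\mathcal A$. If $\pi_j$ is its rank by decreasing score, its weight is

$$\psi_j(\mathcal A)=\big(p/\max(\pi_j,m)\big)^{1/8}.\tag{2}$$

In what follows, $\kappa$ is a sufficiently large constant depending only on $q$.

**The rule $\delta_P$.** Let $R(u)=\sum_{i\le p}u_{(i)}\sqrt{\ln(ep/i)/n}$. For $t=1,\dots,2d+1$, perform two steps.

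1. On a new batch, minimize
$$\|y-g-Z(u)\|_n+\kappa R(u),\qquad g\in\mathcal V_{t-1},\ u\in\mathbb R^p,\tag{3}$$
and call the fitted function $\hat f_t=g+Z(u)$. Let $\alpha_t$ solve the dual problem, which maximizes $\langle\alpha,y\rangle_n$ subject to
$$\|\alpha\|_n\le1,\qquad \alpha\perp\mathcal V_{t-1},\qquad \langle\alpha,Z(u)\rangle_n\le\kappa R(u)\ \text{ for all }u.$$
Unless the residual of (3) vanishes, $\alpha_t$ is that residual, normalized. On the same batch, rank the variables using $\mathcal A_t=\operatorname{span}(\alpha_t)+Q\mathcal V_{t-1}$.

2. On a new batch, compute $U(\psi(\mathcal A_t))$ and put $\mathcal V_t=\mathcal V_{t-1}+Z(U(\psi(\mathcal A_t)))$.

Among the fits obtained for all $S$ and $t$, let $\hat f$ minimize $\|y-f\|_n$ on another batch. Finally, compute the two group means of $\hat f$ on a last batch, and assign $X$ to the group whose mean is nearer to $\hat f(X)$.

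For fixed $q$, this takes $O(p^{q+1})$ singular value decompositions and convex programs of polynomial size. Problem (3) is a square-root version of SLOPE [7, 21]. Alternating screening with principal components is an idea of [15], and weighting variables by their relevance appears in [17].

**The rule $\delta_E$.** This rule replaces the iteration by an exhaustive search. Each step uses a new batch.

1. Fix a $1/(2\sqrt d)$-net of minimal size of the empirical unit sphere. Compute $\psi(\mathcal A)$ for every $\mathcal A$ spanned by at most $d$ of its points.

2. Compute all the spaces $U(\psi(\mathcal A))$. Let $\mathcal U$ consist of their unit vectors, together with all unit vectors having at most $k_0=\lceil n/\ln(e\gamma)\rceil$ nonzero entries.

3. Choose $u_1,\dots,u_d\in\mathcal U$ to minimize
$$\max_{u\in\mathcal U}\ \min_{|c_1|,\dots,|c_d|\le1}\Big\|Z\Big(u-\sum_lc_lu_l\Big)\Big\|_n.\tag{4}$$
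Put $\mathcal V(S)=\mathcal V_0+\operatorname{span}(Z(u_1),\dots,Z(u_d))$.

4. Let $\hat f$ minimize $\|y-f\|_n^2+\kappa\,\ell(|I|)$ over all $S$, all sets of variables $I$, and all $f\in\mathcal V(S)+\operatorname{span}(X_I)$.

Classification then proceeds as for $\delta_P$. Both rules are linear in $X$, and need no information about the model other than $q$.

## 3 Min-Max Properties

Fix $q\ge1$, $K\ge1$ and $c>0$. The standardized Bayes coefficients are $v_\theta=\Omega\Sigma^{-1}\Delta$. Call a nonempty set $B\subset\mathbb R^p$ *symmetric* if it is closed under permutations, sign changes and the shrinking of any coordinate. Our parameter space is

$$\Gamma(B)=\left\{\theta:\ \Delta^T\Sigma^{-1}\Delta\ge c^2,\ \text{ and (1) holds for some }(\beta,\Omega)\text{ with }v_\theta^{>1}\in B\right\},$$

and its min-max regret is

$$\operatorname{Reg}(B)=\inf_\delta\ \sup_{\theta\in\Gamma(B)}\big[W(\delta,\theta)-W_B(\theta)\big].$$

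The infimum covers all rules, linear or not, including those that know $B$.

Multiplication by $\Omega$ makes the coefficients independent of the units of measurement. Symmetry means that $B$ restricts their sizes without identifying the important variables. The largest coefficient is left free, so that the separation condition can be met however small $B$ is.

The results depend on the following set and norm:

$$\Xi(b)=\sum_j\big(e^{nb_j^2}-1\big),\qquad \mathcal N=\{b\in\mathbb R^p:\Xi(b)\le m\},\qquad |v|_*=\max_{b\in\mathcal N}b^Tv.$$

Lemma 6 will show that a factor whose loadings are a small multiple of a vector in $\mathcal N$, with unknown positions and signs, cannot be measured on a new observation. Thus $|v|_*$ describes how heavily a linear combination can load on such a factor. By Lemma 1, up to absolute constants,

$$|v|_*\ \asymp\ \sum_{i\le m}\lambda_iv_{(i)}+\gamma^{1/4}\Big(\sum_{i>m}v_{(i)}^2\Big)^{1/2},\qquad \lambda_i=\sqrt{\frac{\ln(em/i)}n}.\tag{5}$$

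Put $\rho(B)=\sup\{|v|_*:v\in B,\ |v|\le1\}$.

**Theorem 1.** *Let $n\to\infty$ with $p\ge n$ and $(\ln p)/n\to0$. For any sequence of symmetric sets $B=B_n$, the following are equivalent:*

*(i) $\operatorname{Reg}(B)\to0$;*

*(ii) $\rho(B)\to0$;*

*(iii) $\sup_{\theta\in\Gamma(B)}[W(\delta_P,\theta)-W_B(\theta)]\to0$.*

*If instead $\rho(B)\to\infty$, then $\operatorname{Reg}(B)\to1/2$.*

In the last case, every rule is reduced to guessing on some problems whose Bayes error tends to zero. Note that criterion (ii) involves neither $q$ nor $K$.

The equivalence follows from two finite sample results. In both, $C$ depends only on $(q,K,c)$. Define

$$r(v)=\min_{0\le k\le p}\left\{\ell(k)+|v^{>k}|^2+|v^{>k}|_*^2\right\},\qquad r(B)=\sup_{v\in B}r(v).$$

**Theorem 2.** *For every symmetric $B$,*

$$C^{-1}\min\{r(B),1\}\ \le\ \operatorname{Reg}(B)\ \le\ C\Big(r(B)+\frac{\ln p}n\Big).$$

*The rule $\delta_E$ achieves the upper bound for all $B$ simultaneously. The lower bound already holds for exact one-factor models with $\Omega=I_p$.*

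The first two terms of $r(v)$ express the usual trade-off in variable selection. The third is the whole additional cost of factor dependence.

**Theorem 3.** *For every $\theta$ satisfying (1), and every $w$ with $s(w)\ge c$,*

$$W(\delta_P,\theta)\ \le\ 1-\Phi\Big(\frac{s(w)}2\Big)+C\left(\frac{|\Omega w|_*}{\sqrt{w^T\Sigma w}}+\sqrt{\frac{\ln p}n}\right).$$

Here $w$ need not be the Bayes direction. The rule therefore competes with every direction of small norm, even when the Bayes error is out of reach.

## 4 Sparse and Dense Coefficients

Table 1 specializes Theorem 1. Each row follows from (5) and Hölder's inequality. In each case, the supremum defining $\rho(B)$ is attained, up to a constant, by a vector whose nonzero entries are equal.

**Table 1.** Conditions for uniform convergence to the Bayes error ($a$ is fixed)

| Definition of $B$ | Necessary and sufficient condition |
|---|---|
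| At most $k$ nonzero entries | $k\ln(ep/k)=o(n)$ |
| $\lvert v\rvert_1\le L$ | $L^2\ln(ep/n)=o(n)$ |
| $\lvert v\rvert_a\le L$, $1<a\le2$ | $L^2(np)^{1-1/a}=o(n)$ |
| $\lvert v\rvert_a\le L$, $2\le a\le\infty$ | $L^2p^{3/2-2/a}=o(\sqrt n)$ |
| At most $k$ nonzero entries, each at most $L/k$ in size, $n\le k\le\sqrt{np}$ | $L^2\ln(e\sqrt{np}/k)=o(n)$ |

The first two rows are the familiar conditions for sparse methods. The last shows that the $\ell_1$ and $\ell_2$ conditions do not cover all learnable classes. With $\gamma\to\infty$ and $k\asymp m/\ln\gamma$, either of them would require $L^2\ln\gamma=o(n)$, whereas the exact condition is $L^2\ln\ln\gamma=o(n)$.

For the Euclidean ball of radius $L$, Theorem 2 gives a regret of order $\min\{L^2\sqrt{p/n},1\}$, apart from the term $(\ln p)/n$.

Theorem 3 also gives conditions on the loadings under which $\delta_P$ obeys the bound of [13]. Take $w=(\beta\beta^T+\Omega^2)^{-1}\Delta$ and suppose $\Delta^T\Sigma^{-1}\Delta\ge c^2$. Then $w^T\Sigma w\ge c^2$, and the Kantorovich inequality, as used in [4, 13], gives $s(w)\ge2c\sqrt K/(1+K)$. Let $(\vartheta_l,\xi_l)$ be the nonzero eigenvalues and unit eigenvectors of $\Omega^{-1}\beta\beta^T\Omega^{-1}$. Then

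$$\Omega w=\Omega^{-1}\Delta-\sum_l\frac{\vartheta_l}{1+\vartheta_l}\,(\xi_l^T\Omega^{-1}\Delta)\,\xi_l.$$

Assume that $\ln p=o(n)$, and that $|\Omega^{-1}\Delta|_1$ and the entries of $\Omega^{-1}\beta$ are bounded. Then $\xi_l^T\Omega^{-1}\Delta=O(\min\{1,\vartheta_l^{-1/2}\})$. Assume also that each factor is either concentrated or strong:

$$|\xi_l|_1=o\big(\sqrt{n/\ln p}\big)\qquad\text{or}\qquad \vartheta_l/\sqrt{p/n}\to\infty.$$

Since $|v|_*\le\min\{\lambda_1|v|_1,\gamma^{1/4}|v|\}$, we get $|\Omega w|_*\to0$. Hence

$$\limsup W(\delta_P,\theta)\le1-\Phi\Big(\frac{\sqrt K}{1+K}\,c\Big).$$

Neither an upper bound on the eigenvalues nor a derivative condition is needed.

## 5 Discussion and Open Questions

Under factor dependence, variable selection combined with reweighted principal components reaches the Bayes error on every symmetric class where this is possible. The criterion refers to the worst loadings compatible with the class. More may be achievable when the factor strengths are specified, and the finer rates of [5] for that situation do not follow from Theorem 2.

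The results are theoretical. The constants have not been optimized, and we make no claim about performance in small samples. If $\operatorname{Var}(X_j)/\Omega(j,j)^2$ is bounded, the proofs work with $S=\emptyset$. In that case $\delta_P$ needs only $O(q)$ decompositions and convex programs.

Two questions remain open. One is whether a polynomial-time rule can attain the rates of Theorem 2 as well as its region of consistency. The other is how the criterion changes when $q$ grows with $n$.

## A Proofs

### A.1 Preliminaries

**Lemma 1.** *The right side of (5) lies between $|v|_*$ and $6|v|_*$. If $v$ has at most $k$ nonzero entries, then $|v|_*\le|v|\sqrt{\ell(k)}$.*

*Proof.* Every $b\in\mathcal N$ has $b_{(i)}\le\lambda_i$ for $i\le m$, and $|b|^2\le m/n=\sqrt\gamma$. So $|v|_*$ is at most the right side of (5). By Jensen's inequality, any $k$ entries of $b$ have sum of squares at most $(k/n)\ln(1+m/k)\le\ell(k)$, which proves the last claim.

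Write the right side of (5) as $H+\gamma^{1/4}t$. The vector with entries $\lambda_i/2$, $i\le m$, lies in $\mathcal N$, because $\int_0^m((em/x)^{1/4}-1)\,dx<m$. Hence $H\le2|v|_*$.

If some entry of rank above $m$ exceeds $t/\sqrt m$, then $\gamma^{1/4}t\le2H$. Otherwise, for $t>0$, multiply these entries by $\gamma^{1/4}/(2t)$. This gives a vector $b$ with $nb_j^2\le1/4$ and $\Xi(b)\le2n|b|^2\le m$, so $\gamma^{1/4}t\le2|v|_*$. ∎

Until the end of A.4, we assume that $\varepsilon=\sqrt{(\ln p)/n}$ is below a small constant depending on $(q,K)$. Otherwise the upper bounds are trivial. An event is *likely* if, given the earlier batches, it fails with probability at most $C/p$. We use a bounded number of likely events, so their failure adds at most $C\varepsilon^2$ to the expected error.

Let $\mathcal H=\operatorname{span}(1,y,X_1,\dots,X_p)$, with the $L^2$ norm $\|\cdot\|$. Distances in $\|\cdot\|$ and $\|\cdot\|_n$ are written $\operatorname{dist}$ and $\operatorname{dist}_n$. Each $f\in\mathcal H$ has the form $a+by+\sigma N$, with $N$ standard normal and independent of $y$. Its sub-Gaussian norm is therefore at most an absolute multiple of $\|f\|$.

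Theorem 1.4 of [20] now states that, for bounded $T\subset\mathcal H$, with probability at least $1-e^{-x^2}$,

$$\sup_{f\in T}\big|\|f\|_n-\|f\|\big|\le Cn^{-1/2}\Big(\mathrm w(T)+x\sup_{f\in T}\|f\|\Big).\tag{6}$$

Here $\mathrm w(T)=E\sup_{f\in T}\langle g,f\rangle$ is the Gaussian width, with $g$ a standard Gaussian vector of $\mathcal H$. In particular, on a subspace of dimension $k$, with the same probability,

$$\big|\|f\|_n-\|f\|\big|\le C\sqrt{(k+x^2)/n}\ \|f\|.\tag{7}$$

Next, let $\mathcal L$ be a subspace whose dimension is bounded in terms of $q$. Let $T$ be star-shaped about zero, with $\mathrm w(T)\le\omega\sqrt n$. With probability at least $1-p^{-2}$,

$$\big|\|f\|_n-\|f\|\big|\le C(\varepsilon\|f\|+t\omega)\qquad\text{for all }t\ge0,\ f\in\mathcal L+tT.\tag{8}$$

Indeed, projecting onto $\mathcal L$ and its complement shows that $\{f\in\mathcal L+T:\varepsilon\|f\|\le\omega\}$ has width at most $C\omega\sqrt n$. Apply (6) to this set with $x^2=2\ln p$, and rescale. Bounds of this type are used similarly in [24]. The constants in (6)–(8) depend only on $q$.

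We also need two standard Gaussian estimates. They follow from Chevet's inequality and from Bernstein's inequality on a net (see [22]). If $E$ has at most $n$ independent $N(0,\Psi)$ rows, then with probability at least $1-Ce^{-n}$,

$$\|E\|_{op}^2\le C(\operatorname{tr}\Psi+n\|\Psi\|_{op}),\qquad \|EE^T-(\operatorname{tr}\Psi)I\|_{op}\le C(\sqrt n\|\Psi\|_F+n\|\Psi\|_{op}).\tag{9}$$

Finally, a compact subset of $\mathbb R^k$ contains at most $k$ points that generate all its other points with coefficients in $[-1,1]$. To see this, take a basis of its span with maximal volume and apply Cramer's rule. Following [1], we call these points a *spanner*.

**Lemma 2.** *Let $f$ be a fixed affine function of $X$, and let $x_0\ge c/2$. The final step of either rule, applied to $f$, has expected error at most*

$$1-\Phi(x_0)+C\Big[\big(\|y-f\|^2-(1+x_0^2)^{-1}\big)_++1/n\Big].$$

*Proof.* Write $f=a+by+\sigma N$ and $x=|b|/\sigma$, with $x=0$ if $f$ is constant. Then $\|y-f\|^2\ge(1+x^2)^{-1}$. If $x<c/4$, the bracket exceeds a positive constant and the claim is trivial.

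Otherwise, except with probability $C/n$, each group fills a quarter of the batch and the two means are correctly ordered. The error is then

$$1-\tfrac12\Phi(x+\xi)-\tfrac12\Phi(x-\xi)\le1-\Phi(x)+\xi^2,$$

where $\xi$ is the standardized error of the midpoint. For such group sizes, $E\xi^2\le C/n$. For $c/4\le x\le x_0$, comparing derivatives gives $\Phi(x_0)-\Phi(x)\le C[(1+x^2)^{-1}-(1+x_0^2)^{-1}]$. ∎

### A.2 The three operations

Write $\Omega_j=\Omega(j,j)$.

**Lemma 3.** *There is a nonrandom $S$, $|S|\le q+1$, for which the following is likely. For $j\notin S$, $\|Z_j\|\le2$ and $\Omega_j/2\le\hat\sigma_j\le C\Omega_j$. Moreover,*

$$Z=\Lambda G+e,$$

*where $G$ consists of at most $d$ orthonormal elements of $\mathcal H$, and $e$ is centered Gaussian with covariance $\Psi\preceq4KI$.*

*Proof.* With $L=[\beta,\Delta/2]$, we have $\Omega^2\preceq\operatorname{Cov}(X)\preceq K(\Omega^2+LL^T)$. Let $S$ index a spanner of the rows of $\Omega^{-1}L$. For each $j\notin S$, some combination $X_j/\Omega_j-\sum_{l\in S}c_lX_l/\Omega_l$ with $|c_l|\le1$ cancels $L$. Its variance is at most $K(q+2)$. Hence

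$$\Omega_j\le\operatorname{dist}(X_j,\mathcal V_S)\le\sqrt{K(q+2)}\ \Omega_j.$$

By (7) and a union bound, it is likely that $\|\cdot\|_n$ and $\|\cdot\|$ agree within a factor of two on all the spaces $\mathcal V_S+\operatorname{span}(X_j)$. This gives the first assertions.

By (1), the within-group covariance of $Z$ is then at most $4KI$ plus a matrix of rank at most $q+|S|$. So at most $2q+1$ of its eigenvalues exceed $4K$. Let $G$ consist of $1$, $y$ and the corresponding normalized within-group principal components. Let $e$ be the remaining within-group part. ∎

From now on we work with this $S$, and write $e(u)=u^Te$.

Suppose that $w^T\Sigma w=1$, and put $x_0=s(w)/2>0$. The function

$$f_w=\frac{x_0}{1+x_0^2}\,w^T(X-EX)$$

satisfies $\|y-f_w\|^2=(1+x_0^2)^{-1}$. By Lemma 3,

$$f_w\in\mathcal V_S+Z(v)\qquad\text{for some }v\text{ with }|v_j|\le C\min(1,x_0)\,\Omega_j|w_j|.\tag{10}$$

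The next lemma needs no eigenvalue gap and no consistent estimate of the loadings. Its scale is that of the detection threshold of [2]. The effect of the noise floor on prediction with principal components is studied in [11, 23].

**Lemma 4.** *Let $\psi$ equal $\mathbf 1$ or have the form (2), and let it be determined by earlier batches. It is likely that, for every $v$, some $u\in U(\psi)$ satisfies*

$$\|Z(v)-Z(u)\|+|u|\le C\gamma^{1/4}|v/\psi|,$$

*where the division is coordinatewise.*

*Proof.* Put $D=\operatorname{diag}(\psi)$. We have $\max_j\psi_j^2\le\gamma^{1/8}$ and $\sum_j\psi_j^4\le2p$. Let $\mathbf G$ and $E$ be the data matrices of $G$ and $e$, and let $\Pi$ project onto the column space of $D\Lambda$. The weighted data matrix is $A+N$, where

$$A=\mathbf G\Lambda^TD+ED\Pi,\qquad N=ED(I-\Pi),\qquad AN^T=0.$$

The rows of $N$ have a covariance $\Psi'$ with $\|\Psi'\|_{op}\le C\gamma^{1/8}$ and $\|\Psi'\|_F\le C\sqrt p$. Also $\operatorname{tr}(D\Psi'D)\le\|D^2\|_F\|\Psi'\|_F\le Cp$.

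Put $H=NN^T-(\operatorname{tr}\Psi')I$. By (7) and (9), it is likely that, with $h$ a suitable constant multiple of $m$,

$$\|H\|_{op}\le h,\qquad \|ED\Pi\|_{op}^2\le Cm,\qquad \|ND\|_{op}^2\le Cp,\qquad \mathbf G^T\mathbf G\succeq (n/C)I.$$

The matrix $T=AA^T+H$ differs from $(A+N)(A+N)^T$ by a multiple of the identity. Let $P$ be its spectral projection for the eigenvalues above $2h$. Since $A$ has rank at most $d$, so does $P$. Taking inverses on the range of $P$, we have

$$\|T^{-1/2}PA\|_{op}^2\le3/2,\qquad \|(I-P)A\|_{op}^2\le3h.$$

We may assume that $z=v/\psi$ is a unit vector. Define

$$\alpha=T^{-1}PAz,\qquad a=(A+N)^T\alpha,\qquad u=Da\in U(\psi).$$

Then $|\alpha|\le h^{-1/2}$ and $|\Pi a|=|A^T\alpha|\le3/2$. Therefore

$$|u|\le\tfrac32\gamma^{1/16}+C\sqrt{p/h}\le C\gamma^{1/4}.$$

Next, $A(a-z)=-(I-P)Az-H\alpha$ has norm at most $3\sqrt h$. It follows that

$$\mathbf G\Lambda^T(u-v)=A(a-z)-ED\Pi(a-z)$$

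has norm at most $C\sqrt m$. Hence $|\Lambda^T(u-v)|\le C\sqrt{m/n}=C\gamma^{1/4}$. Finally, $\|e(u-v)\|\le C(|u|+|v|)\le C\gamma^{1/4}$. ∎

Let $\tilde Z(u)$ be the component of $Z(u)$ orthogonal to $\mathcal V_0$ in $\mathcal H$. With unit weights, Lemma 4 gives

$$\|\tilde Z(u)\|\le C\gamma^{1/4}|u|\qquad\text{for all }u.\tag{11}$$

Now let $v$ be a vector determined by the first batch, and put $\rho=|v|_*$. Split it as $v=v_{\rm hd}+v_M+v_{\rm tl}$, according to whether the rank $i$ of an entry satisfies $i\le m\gamma^{-1/8}$, $m\gamma^{-1/8}<i\le m$, or $i>m$. Thus $M$ is the set of middle indices.

**Lemma 5.** *(a) We have*

$$R(v_{\rm hd})+\frac{|v_{\rm hd}|_1}{\sqrt{k_0}}+\frac{|v_M|_1}{\sqrt n}+|v_M|+\|\tilde Z(v_{\rm tl})\|\le C\rho.$$

*(b) On any batch after the second, the following is likely. For every $\mathcal A$ with dimension bounded in terms of $q$, there is a set $I\subset M$, said to be captured by $\mathcal A$, such that*

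$$\gamma^{1/4}|v_I/\psi(\mathcal A)|\le C\rho,\qquad \sum_{j\in M\setminus I}|v_j|\,\mathrm{sc}_j\le C\rho.\tag{12}$$

*Proof.* For $i\le m\gamma^{-1/8}$ we have $\ln(ep/i)\le5\ln(em/i)$ and $\ln(e\gamma)\le8\ln(em/i)$. With (5), this bounds the first two terms in (a). Also

$$\sum_{i\le m}i\,v_{(i)}^2\le\Big(\sum_{i\le m}v_{(i)}\Big)^2\le Cn\rho^2.\tag{13}$$

This bounds the next two terms, because $m\gamma^{-1/8}\ge n$. The last is bounded by (5) and (11).

For (b), let $s\ge m$ be an integer. The functions $e(u)$, with $|u|\le1$ and at most $s$ nonzero entries in $u$, form a set of width at most $C\sqrt{n\ell(s)}$. Apply (8) with $\mathcal L=\mathcal V_0+\operatorname{span}(G)$, and use (11). It is likely that, for all such $s$ and $u$,

$$\|QZ(u)\|_n^2\le\|\tilde Z(u)\|_n^2\le C(\sqrt\gamma+\ell(s))\le C\ell(s).$$

The sum of any $s$ squared scores is therefore at most $C\dim(\mathcal A)\ell(s)$. Consequently

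$$\mathrm{sc}_j^2\le C\ln(ep/\pi_j)/n\qquad\text{whenever }\pi_j\ge m.$$

Let $j\in M$ have rank $i$ in $v$. Put $j$ in $I$ if $\pi_j\le p(i/m)^4$, a threshold which is at least $m$. For $j\in I$ we have $\psi_j^2\ge m/i$, and (13) gives the first bound in (12). For $j\notin I$ we have $\mathrm{sc}_j\le C\lambda_i$, and (5) gives the second. ∎

Let $\mathcal M$ be the box of vectors $u$ supported on $M$ with $|u_j|\le|v_j|$. Both $Z(\mathcal M)$ and $e(\mathcal M)$ have width at most $C|v_M|_1\le C\rho\sqrt n$. For $\mathcal L$ as in (8) and determined by earlier batches, it is thus likely that

$$\big|\|f\|_n-\|f\|\big|\le C(\varepsilon\|f\|+\rho)\qquad\text{for all }f\in(\mathcal L+Z(\mathcal M))\cup e(\mathcal M).\tag{14}$$

Because this bound is uniform, it applies to $v_I$ for any data-dependent $I\subset M$.

### A.3 Proof of Theorem 3

Normalize $w$ so that $w^T\Sigma w=1$, and take $v$ from (10). Then $\rho=|v|_*\le C|\Omega w|_*$, and we may assume $\rho\le1$.

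Let $I_t$ be the set of indices first captured in round $t$, and let $J_t=M\setminus(I_1\cup\dots\cup I_t)$. Put $h_t=\tilde Z(v_{I_t})$. By (12) and Lemma 4,

$$\operatorname{dist}(h_t,\mathcal V_t)\le C\rho.\tag{15}$$

We will show that $\hat f_t$ is accurate when $h_t$ is small, and then that some $h_t$ must be small.

*Accuracy of a round.* The set $\{Z(u):R(u)\le1\}$ has width at most $C\sqrt n$, with $C$ absolute. Indeed, let $g_1,\dots,g_p$ be centered Gaussian variables with variances at most $4$, and put $\xi=p^{-1}\sum_je^{g_j^2/16}$. Then $E\xi\le\sqrt2$ and $g_{(i)}^2\le16(1+\ln\xi)\ln(ep/i)$ for every $i$.

Let $o_t\le1$ be the minimum of (3). Apply (8) with $\mathcal L=\mathcal V_{t-1}+\operatorname{span}(y)$. For $\kappa$ large enough, it gives

$$\|y-\hat f_t\|\le o_t+C\varepsilon.$$

By convex duality and (7),

$$o_t=\langle\alpha_t,y\rangle_n\le\|y-f_w\|+C\varepsilon+\langle\alpha_t,Z(v)\rangle_n.$$

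We split the last term into four parts.

- The part $v_{\rm hd}$ contributes at most $\kappa R(v_{\rm hd})\le C\rho$.
- The function $Z(v_{\rm tl}+\sum_{s<t}v_{I_s})$ is determined by earlier batches. It lies within $C\rho$ of $\mathcal V_{t-1}$, by Lemma 5(a) and (15). Since $\alpha_t\perp\mathcal V_{t-1}$, (7) bounds its contribution by $C\rho$.
- The part $v_{J_t}$ contributes at most $C\rho$ by (12), because $|\langle\alpha_t,Z_j\rangle_n|\le\mathrm{sc}_j$.
- The part $v_{I_t}$ contributes at most $\|h_t\|_n\le2\|h_t\|+C\rho$, by (14).

Hence

$$\|y-\hat f_t\|\le\|y-f_w\|+C(\rho+\varepsilon+\|h_t\|).\tag{16}$$

*Existence of a small $h_t$.* Let $\mathcal G$ be the projection of $\operatorname{span}(G)$ onto the orthogonal complement of $\mathcal V_0$. It has dimension at most $d$, and

$$\operatorname{dist}(h_t,\mathcal G)\le\|e(v_{I_t})\|\le C\rho.\tag{17}$$

For $t\ge2$, no index of $I_t$ was captured in round $t-1$, and $\mathcal A_{t-1}$ contains $Q\mathcal V_{t-2}$. On the ranking batch of that round, (12) therefore gives

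$$\operatorname{dist}_n(h_t,\mathcal V_{t-2})\ge\|Qh_t\|_n-\|P_{\mathcal A_{t-1}}Qh_t\|_n\ge\operatorname{dist}_n(h_t,\mathcal V_0)-C\rho.$$

Applying (14) to both sides yields

$$\operatorname{dist}(h_t,\mathcal V_{t-2})\ge(1-C\varepsilon)\|h_t\|-C\rho.\tag{18}$$

Suppose that $\|h_t\|>L\rho$ for all $d+1$ odd values of $t$. Normalize these functions, and put $\eta=C(\varepsilon+1/L)$. By (15) and (18), their pairwise inner products are at most $\eta+\sqrt{2\eta}$ in absolute value. For small $\eta$, their Gram matrix is thus at least $I/2$.

However, some combination of them with a unit coefficient vector is orthogonal to $\mathcal G$. By (17), its norm is at most $\eta\sqrt{d+1}$. This is a contradiction when $L$ is a large enough constant.

Thus some round satisfies (16) with $\|h_t\|\le C\rho$. There are $O(p^{q+1})$ candidate fits, so by (7) the validation batch estimates all the norms $\|y-f\|$ with relative error $C\varepsilon$. It follows that

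$$\|y-\hat f\|^2\le(1+x_0^2)^{-1}+C(\rho+\varepsilon).$$

Lemma 2 completes the proof. ∎

### A.4 Proof of the upper bound in Theorem 2

We first show that, for any $v$ determined by the first batch, it is likely that

$$\operatorname{dist}(Z(v),\mathcal V(S))\le C(|v|+|v|_*).\tag{19}$$

The set $\mathcal U$ lies in a union of at most $e^{Cn}$ subspaces of dimension at most $n$. By (7), on the batch used in (4), $\|e(u)\|_n\le C$ for all $u\in\mathcal U$. A spanner of $\Lambda^T\mathcal U$ then shows that the minimum of (4) is at most $C$.

With the chosen $u_l$, each $u\in\mathcal U$ therefore has a remainder $z=u-\sum_lc_lu_l$ satisfying $\|Z(z)\|_n+\|e(z)\|_n\le C$. By (7) on $\operatorname{span}(G)$, $|\Lambda^Tz|\le C$. Since also $|z|\le d+1$, we get $\|Z(z)\|\le C$. By homogeneity,

$$\operatorname{dist}(Z(u),\mathcal V(S))\le C|u|\qquad\text{for every multiple }u\text{ of an element of }\mathcal U.\tag{20}$$

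Split $v$ as in Lemma 5, with $\rho=|v|_*$. Part (a) of that lemma takes care of $v_{\rm tl}$. Cut $v_{\rm hd}$, in decreasing order, into blocks of $k_0$ entries. Their Euclidean norms sum to at most $|v|+|v_{\rm hd}|_1/\sqrt{k_0}\le|v|+C\rho$, and (20) applies to each block.

For $v_M$, work on the ranking batch. Approximate an orthonormal basis of $Q\operatorname{span}(G)$ by points of the net, and let $\mathcal A$ be their span. Then

$$\|P_{\mathcal A}g\|_n\ge\tfrac12\|g\|_n\qquad\text{for all }g\in Q\operatorname{span}(G).\tag{21}$$

Let $I$ be the set captured by $\mathcal A$. This space is determined before the next batch is used, so Lemma 4 applies to its weights. It places $Z(v_I)$ within $C\rho$ of some $Z(u)$ with $u\in U(\psi(\mathcal A))$ and $|u|\le C\rho$. By (20), $Z(v_I)$ is within $C\rho$ of $\mathcal V(S)$.

For $z=v_{M\setminus I}$, (12) gives $\|P_{\mathcal A}QZ(z)\|_n\le C\rho$, while (14) gives $\|e(z)\|_n\le C\rho$. Applying (21) to $Q(Z(z)-e(z))$, we obtain $\|QZ(z)\|_n\le C\rho$. By (14) again, $\operatorname{dist}(Z(z),\mathcal V_0)\le C\rho$. This proves (19).

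Now let $w$ be the normalized Bayes direction, $w=\Sigma^{-1}\Delta/(2x_0)$. Then $f^*=f_w$ is the projection of $y$ onto the affine functions of $X$. The vector in (10) is bounded coordinatewise by $C$ times $v_\theta$ in absolute value.

Let $k$ attain $r(v_\theta)$, and let $I$ index the $k$ largest entries of $v_\theta$. We may assume $\kappa\ell(k)\le1$, since otherwise the desired bound is trivial. Applying (19) to the coordinates outside $I$ gives

$$\operatorname{dist}\big(f^*,\mathcal V(S)+\operatorname{span}(X_I)\big)^2+\ell(k)\le Cr(v_\theta).\tag{22}$$

The rest is a model selection argument in the manner of [6]. Enlarge the space of each candidate $(S',I')$ by $y$ and $f^*$. By (7) and a union bound, it is likely that empirical norms on all these spaces have relative error at most $C(\ell(|I'|)+\varepsilon^2)^{1/2}$.

Comparison with $f=0$ shows that the selected model has $\kappa\ell(|I'|)\le1$. For such models the relative error is small when $\kappa$ is large. Polarization and $\langle y-f^*,f-f^*\rangle=0$ then give

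$$\tfrac12\|f-f^*\|^2-C'(\ell(|I'|)+\varepsilon^2)\ \le\ \|y-f\|_n^2-\|y-f^*\|_n^2\ \le\ 2\|f-f^*\|^2+C'(\ell(|I'|)+\varepsilon^2),$$

where $C'$ depends only on $q$. For $\kappa\ge C'$, comparison with (22) yields $\|\hat f-f^*\|^2\le C(r(v_\theta)+\varepsilon^2)$.

Since $\|y-\hat f\|^2=(1+x_0^2)^{-1}+\|\hat f-f^*\|^2$, Lemma 2 gives

$$W(\delta_E,\theta)-W_B(\theta)\le C(r(v_\theta)+\varepsilon^2).$$

It remains to note that $r(v_\theta)\le r(v_\theta^{>1})+\ell(1)\le r(B)+C\varepsilon^2$. ∎

### A.5 Proof of the lower bound in Theorem 2

The next lemma uses the second moment method of sparse signal detection. For its role in classification with independent variables, see [18], and see [12] for the related phase diagram.

**Lemma 6.** *Let $h_0,\dots,h_n,b\in\mathbb R^{p'}$ satisfy $h_{0j}^2+n^{-1}\sum_{i\ge1}h_{ij}^2\le b_j^2$ for all $j$. Let $\Pi$ be a uniformly random signed permutation, and let the $e_i$ be independent standard Gaussian vectors. Let $P$ be the law of $(\Pi h_i+e_i)_{0\le i\le n}$, and let $P^0$ be the same law with $h_0$ replaced by zero. Then*

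$$\operatorname{KL}(P\,\|\,P^0)\le\frac{\Xi(b)^2}{np'}.$$

*Proof.* List observations $1,\dots,n$, followed by $n$ copies of observation $0$ with the same $\Pi$ and independent noises. Let $\mathcal D$ be the divergence of their joint law from that of pure noise. By the chain rule and convexity, each copy contributes at least $\operatorname{KL}(P\|P^0)$. Hence $n\operatorname{KL}(P\|P^0)\le\mathcal D$.

By Jensen's inequality, $e^{\mathcal D}$ is at most the second moment of the likelihood ratio under pure noise. Averaging over the signs, that moment equals

$$E_\pi\prod_j\cosh(c_{j\pi(j)}),\qquad c_{jl}=nh_{0j}h_{0l}+\sum_{i\ge1}h_{ij}h_{il},$$

where $\pi$ is a uniform permutation.

Put $a_j=e^{nb_j^2}-1$. Since $|c_{jl}|\le n|b_jb_l|$, comparison of power series gives $\cosh(c_{jl})\le1+a_ja_l$. Let $\sigma_s$ be the elementary symmetric polynomial of degree $s$ in the $a_j$. Using $\sigma_s\le\Xi(b)^s/s!$ and Maclaurin's inequality,

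$$e^{\mathcal D}\le\sum_s\frac{\sigma_s^2}{\binom{p'}s}\le\sum_s\frac{\Xi(b)^s}{s!}\Big(\frac{\Xi(b)}{p'}\Big)^s\le e^{\Xi(b)^2/p'}.\qquad∎$$

*A family of models.* Take $z,\beta\in\mathbb R^{p-1}$ with $(0,z)\in B$, and put $a=\beta^Tz/2$. Let $X=(X_1,X')$, where

$$X_1=cy/2+N_1,\qquad F=ay+N_2,\qquad X'=\Pi(yz/2+\beta F)+e.\tag{23}$$

Here $N_1$, $N_2$ and $e$ are independent and standard Gaussian. For each signed permutation $\Pi$, this is an exact one-factor model with $\Omega=I_p$ and $v_\theta=(c,\Pi z)$. It belongs to $\Gamma(B)$.

Its squared separation is $c^2+\tau^2$, where $\tau^2=|z|^2+4a^2$. For $\tau\le1$, its Bayes error is thus at most $1-\Phi(c/2)-c_1\tau^2$, with $c_1>0$ depending only on $c$.

Give $\Pi$ the uniform prior. Let $O$ consist of the training sample and the new vector $X'$, and put $\zeta=E[y\mid O]$ for the new label. Given that label, the new $X_1$ is independent of $O$. The smallest average error is therefore $E\,\mathcal R(\zeta)$, where $\mathcal R(\zeta)$ is the Bayes error based on $X_1$ with prior probabilities $(1\pm\zeta)/2$.

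The function $\mathcal R$ is even, nonnegative and smooth near zero. So $\mathcal R(\zeta)\ge1-\Phi(c/2)-C\zeta^2$, and

$$\operatorname{Reg}(B)\ge c_1\tau^2-C\,E\zeta^2.\tag{24}$$

Let $P_\pm$ be the laws of $O$ given $y=\pm1$, and write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We will use the elementary inequalities

$$E\zeta^2\le H^2(P_+,P_-)\le2E\zeta^2,\qquad H^2\le\operatorname{KL}.\tag{25}$$

*Choice of the parameters.* We may assume $r(B)>0$. Put $x^2=\frac12\min\{r(B),1\}$, and take $v\in B$ with $r(v)\ge x^2$. Let $k$ be the smallest integer with $\ell(k)>x^2/2$, and put $\mu^2=\ln(ep/k)/n$.

If $v_{(k)}\le\mu$, let $u=v^{>k-1}$. Otherwise let $u$ have $k$ entries equal to $\mu$ and the rest zero. In both cases,

$$u\in B,\qquad |u|_\infty\le\mu,\qquad |u|^2+|u|_*^2\ge x^2/2.$$

Let $\eta\le1/2$ be a small positive constant. The constants below do not depend on it.

*Case 1: $|u|\ge\eta^2x$.* Delete the smallest coordinate of $\eta u$ and shrink the result. This gives $z$ with $|z|=\eta^3x/2$ and $|z|_\infty\le\eta\mu$. Take $\beta=0$, so that $\tau=|z|$.

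Conditionally on the labels, Lemma 6 applies with $b=z$. We have $\Xi(z)\le n\tau^2(ep/k)^{1/4}$ and $\tau^2\le\eta^6\ell(k)/2$. Hence both $P_+$ and $P_-$ have divergence at most

$$\eta^6\tau^2\,\frac kp\Big(\frac{ep}k\Big)^{1/2}\ln\frac{ep}k\le C\eta^6\tau^2$$

from a common law. By (25), $E\zeta^2\le C\eta^6\tau^2$.

*Case 2: $|u|<\eta^2x$.* Now $|u|_*\ge x/2$. We may take $u\ge0$ and choose $b\in\mathcal N$ with $b\ge0$ and $b^Tu\ge x/2$. Put $\beta=\eta b$.

The coordinates with $u_j>\beta_j$ contribute at most $|u|^2\le\eta x/4$ to $\beta^Tu$. Set these entries of $u$ to zero. Then delete the coordinate with the smallest product $\beta_ju_j$ from all three vectors, and shrink $u$. This gives $z$ with

$$0\le z\le\beta,\qquad a=\eta x/16,\qquad |z|\le16\eta a.$$

Let $O'$ be $O$ with the term $yz/2$ removed from the new observation only, and put $\zeta'=E[y\mid O']$. This changes each of $P_\pm$ by a divergence of at most $|z|^2/8$. By (25),

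$$E\zeta^2\le C(|z|^2+E\zeta'^2).$$

The variable $O'$ depends on the new label only through the new factor value $F_0$. Hence $\zeta'=E[g\mid O']$, where $g=\tanh(aF_0)$. Note that $Eg=0$ and $Eg^4\le Ca^4$.

Let $O^0$ be $O$ with the new vector replaced by pure noise. Let $\nu$ be the total variation distance between the laws of $(F_0,O')$ and $(F_0,O^0)$. By Markov's inequality, with probability at least $1-C\eta$,

$$F_0^2+\frac1n\sum_{i=1}^n(1+|F_i|)^2\le1/\eta.\tag{26}$$

Condition on all labels and factor values. On the event (26), Lemma 6 applies with the vector $\sqrt\eta\,b$, and convexity gives $\Xi(\sqrt\eta\,b)\le\eta m$. The divergence is then at most $2\eta^2$. Pinsker's inequality yields $\nu\le C\eta$.

The function $g\operatorname{sign}\zeta'(\cdot)$ has mean $E|\zeta'|$ under the first law and mean zero under the second. By the Cauchy–Schwarz inequality, $E|\zeta'|\le Ca\sqrt\nu$. Hölder's inequality now gives

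$$E\zeta'^2\le(E|\zeta'|)^{2/3}(Eg^4)^{1/3}\le Ca^2\eta^{1/3}.$$

In both cases, $\eta^3x/2\le\tau\le1$ and $E\zeta^2\le C\eta^{1/3}\tau^2$. For $\eta$ small enough in terms of $c$, (24) gives $\operatorname{Reg}(B)\ge x^2/C$. ∎

### A.6 Proof of Theorem 1

Clearly (iii) implies (i).

For $|v|\le1$ and any $k$, Lemma 1 gives $|v|_*\le\sqrt{\ell(k)}+|v^{>k}|_*$. Thus $\rho(B)\le2\sqrt{r(B)}$, and (i) implies (ii) by Theorem 2.

Now take $\theta\in\Gamma(B)$ and $w=\Sigma^{-1}\Delta$. Put $s=\sqrt{w^T\Sigma w}$, so that $s\ge\max(c,|v_\theta|)$. The vector $v_\theta^{>1}/\max(s,1)$ lies in $B$ and in the unit ball. Hence

$$|v_\theta|_*/s\le\sqrt{\ell(1)}+\max(1,1/c)\,\rho(B),$$

and (ii) implies (iii) by Theorem 3.

Finally, suppose that $\rho=\rho(B)\to\infty$. Choose nonnegative $u\in B$ and $b\in\mathcal N$ with $|u|\le1$ and $b^Tu\ge\rho/2$. Put $\beta=\rho^{-2/3}b$. Setting to zero the entries with $u_j>\beta_j$ lowers $\beta^Tu$ by at most one. For large $\rho$, shrinking then gives $0\le z\le\beta$ with $a=\beta^Tz/2=\rho^{1/3}/8$.

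Use model (23) with all $p$ variables in $X'$. Since $a\to\infty$, it eventually belongs to $\Gamma(B)$, and its Bayes error tends to zero. With probability tending to one,

$$(1+|F_0|)^2+\frac1n\sum_{i=1}^n(1+|F_i|)^2\le\rho.$$

On this event Lemma 6 applies with the vector $\rho^{-1/6}b$, and bounds the divergence by $\rho^{-2/3}$. The new observation can thus be replaced by pure noise at a vanishing cost in total variation. Every rule therefore has average error $1/2-o(1)$. Since tossing a coin has regret at most $1/2$, we conclude that $\operatorname{Reg}(B)\to1/2$. ∎
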